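\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{On basis pursuit with heavy-tailed features, with an application to the number of moments needed for sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
``Bet on sparsity'' is standard advice in high-dimensional learning. Its best known justification is that basis pursuit learns an $s$-sparse linear function of $d$ Gaussian features from about $2s\log(d/s)$ samples. We determine what replaces this number when the features are heavy-tailed. A second cost appears, of order $\sqrt s$ times the largest feature of a typical sample.

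For features that satisfy a small-ball condition and whose first $p$ moments have sub-Gaussian growth, $2\le p\le\log d$, we prove that the worst-case sample complexity is of order $s\log(ed/s)+\sqrt{sp}\,d^{1/p}$. This closes the $\log\log d$ gap left by Lecu\'e and Mendelson: the number of moments needed to guarantee the Gaussian rate for every $s$ is $(2+o(1))\log d/\log\log d$.

For i.i.d.\ symmetric features, we also find exact thresholds. When $s$ is proportional to $d$, the Donoho--Tanner transition holds under finite variance alone. For power law tails of index above $2$, we give the threshold for every growing $s\le d/2$, and a necessary and sufficient condition for it to be the Gaussian one.
\end{abstract}

\section{Introduction}

``Use a procedure that does well in sparse problems, since no procedure does well in dense problems''. This is the {\it bet on sparsity} principle \cite{HTF09}. Its simplest success is {\it basis pursuit} \cite{CDS98}, which returns the linear predictor of smallest $\ell_1$ norm that fits the data. With $d$ Gaussian features, it learns an $s$-sparse target exactly from a number of samples of order $s\log(ed/s)$. Irrelevant features are then almost free.

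One would like to know how much of this is due to Gaussian tails. Lecu\'e and Mendelson \cite{LM17} proved that the rate survives if about $\log d$ moments of each feature grow like those of a Gaussian. They also proved that it can fail with $c\log d/\log\log d$ such moments. This leaves open where the boundary lies, and how many samples are needed beyond it. A similar question concerns the exact location of the transition from failure to success. It is known to be universal when $s$ is proportional to $d$ and the features have more than four moments \cite{OT18}. To our knowledge, no exact threshold was known in a regime where heavy tails move it.

We answer these questions through one quantity, the size $U$ of the largest feature of a typical sample. Basis pursuit has two ways of fitting the labels with irrelevant features. It can use features that are weakly correlated with all the labels by chance, which is cheap when the sample size $n$ is below $s\log(ed/s)$. It can also memorize each label with the largest feature of the same sample, which is cheap when $n$ is below $\sqrt s\,U$. We show that, in the worst case over a moment class, the sample complexity is the sum of these two terms up to a constant factor. For power law features, we compute exactly how they combine.

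\subsection*{Related works}

{\bf Recovery under weak moments.} The closest work is \cite{LM17}. Suppose that the $q$-th moment norm of each feature is $O(q^a)$, with $a\ge1/2$, for $q$ up to order $\log d$. Under a small-ball condition, their Theorem A gives recovery from $O(s\log(ed/s)+(\log d)^{4a-1})$ samples. Dirksen, Lecu\'e and Rauhut \cite{DLR18} reduced the last exponent to $2a-1$. Abdalla and K\"ummerle \cite{AK22} reduced the number of moments to order $\log(d/s)$. On the negative side, Theorem C$'$ of \cite{LM17} shows that, with $p$ moments and $a=1/2$, a $1$-sparse target can require $c\sqrt p\,(d/\log d)^{1/p}$ samples. The idea that spiky columns defeat basis pursuit is theirs. We obtain matching upper and lower bounds in all of $s$, $d$ and $p$.

{\bf Phase transitions.} The Gaussian threshold is due to Donoho and Tanner \cite{DT09a}; see \cite{ALMT14} for the formula that we use. Its universality was observed numerically in \cite{DT09b}. In the proportional regime, it was proved for a class of sub-Gaussian matrices in \cite{BLM15}, and for symmetric entries with more than four moments by Oymak and Tropp \cite{OT18}. We use their theorem, for bounded entries only, to go down to two moments. The analogous step for the smallest singular value is due to Tikhomirov \cite{Tik15}.

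{\bf Noisy interpolation.} With noisy labels, the error of basis pursuit was determined for Gaussian features in \cite{WDY22}. Barzilai and Shamir \cite{BS26} showed that it can behave very differently for other sub-Gaussian features in exponentially large dimension. Our subject is exact recovery from noiseless labels.

{\bf Techniques.} We use the small-ball method \cite{KM15}, Maurey's sparsification argument as in \cite{Oli16,LM17}, and inexact dual certificates \cite{Gro11,CP11}. We control random polytopes by the $\varepsilon$-net theorem, as in \cite{Nas19}. Splitting a large deviation into a Gaussian part and a single big jump is classical \cite{Nag79}.

\subsection*{Structure of the paper}

Section~\ref{sec:model} defines the problem and explains the main finding informally. Section~\ref{sec:results} states the theorems, whose complete proofs are in the Appendix. Section~\ref{sec:moments} gives an example and settles the question of the number of moments. Section~\ref{sec:remarks} lists limitations and open questions, and Section~\ref{sec:conclusion} concludes.

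\section{Model}
\label{sec:model}

Let $X$ be an $n\times d$ matrix whose rows are independent copies of a feature vector $\bx=(x_1,\dots,x_d)$. We write $X_j$ for its columns and $\|\cdot\|$ for the Euclidean norm. The target $w^*$ has a support $S$ of size $s$, on which its signs are $z\in\{-1,1\}^S$. Basis pursuit solves
$$\min\{\|w\|_1 : Xw=Xw^*\},$$
and it {\it recovers} $w^*$ if $w^*$ is the unique minimizer. Throughout, $L=\log(ed/s)$.

Following \cite{LM17}, we consider a moment condition and a small-ball condition:
\begin{align}
(\E|x_j|^q)^{1/q}&\le\kappa q^a\quad\text{for all $j$ and all } 2\le q\le p, \label{eq:moment}\\
\PP\big[|\ip{\bx}{h}|\ge u\|h\|\big]&\ge\beta. \label{eq:sb}
\end{align}
They allow the coordinates of $\bx$ to be dependent.

For exact results, the entries of $X$ will be independent copies of a fixed random variable $x$, and $d\to\infty$. We say that $n^*$ is a {\it threshold} if, for every fixed $\varepsilon>0$ and every sequence of targets with $s$ nonzero entries, the probability of recovery tends to $1$ when $n\ge(1+\varepsilon)n^*$, and to $0$ when $n\le(1-\varepsilon)n^*$. With $G\sim\mathcal N(0,1)$, the Gaussian threshold is
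$$\delta(s,d)=\min_{\tau\ge0}\big\{s(1+\tau^2)+(d-s)\,\E(|G|-\tau)_+^2\big\}.$$
It is of order $sL$, and is equivalent to $2sL$ when $s/d\to0$.

\subsection{When a sample can be memorized}

Let $g=X_Sz/\sqrt s$. If $w^*$ is recovered, linear programming duality provides a {\it certificate}, that is, a vector $\lambda\in\R^n$ such that
\begin{equation}
X_S^\top\lambda=z\quad\text{and}\quad\|X^\top\lambda\|_\infty\le1.\qquad\text{In particular, }\ \ip{\lambda}{g}=\sqrt s.
\label{eq:cert}
\end{equation}
One can read $\lambda_i$ as the weight of sample $i$ in the evidence for $w^*$. The irrelevant features restrict these weights in two ways. First, $\ip{\lambda}{X_j}$ can be large because many small terms add up. Avoiding this requires roughly $\|\lambda\|\le1/\sqrt{2L}$. Second, it can be large because of a single term. Avoiding this requires roughly $|\lambda_i|\le1/M_i$, where $M_i$ is the largest irrelevant feature of sample $i$ in absolute value.

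\subsection{Key finding}

For power law features, these are asymptotically the only restrictions. Recovery occurs when some $\lambda$ in the intersection of this ball and this box achieves $\ip{\lambda}{g}=\sqrt s$. The ball alone requires $n\ge2sL$. The box alone requires $n$ to be of order at least $\sqrt s\,U$.

What matters is thus the largest feature of a {\it typical} sample. The largest entry of the whole matrix can be far greater, but it affects one sample, to which the certificate can give little weight.

\section{Formal results}
\label{sec:results}

\subsection{Few moments, dependent features}

We begin with the general guarantee.

\begin{theorem}
\label{th:upper}
For all $a,\kappa,u,\beta>0$, there are $C,c>0$ with the following property. Let $2\le p\le\log d$ and $1\le s\le d$. Suppose that \eqref{eq:moment} holds, and that \eqref{eq:sb} holds for all $h$ with at most $Cs$ nonzero entries. If
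$$n\ge C\big(s\log(ed/s)+\sqrt s\,p^a d^{1/p}\big),$$
then, with probability at least $1-e^{-cn}$,
\begin{equation}
\|Xh\|_1\ge cn\|h\|\quad\text{for all $h$ such that }\|h\|_1\le2\sqrt s\,\|h\|.
\label{eq:re}
\end{equation}
On this event, basis pursuit recovers every vector with at most $s$ nonzero entries.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof ignores the samples that have a feature much larger than $p^ad^{1/p}$. Taking $p=\log d$ gives a second term of order $\sqrt s\,(\log d)^a$. For $a>1$ and small $s$, this improves on the $(\log d)^{2a-1}$ of \cite{DLR18}. At the other end, two moments give recovery from $O(\sqrt{sd})$ samples.

\subsection{Worst-case features}

The first term of Theorem~\ref{th:upper} is needed, for any matrix, to recover all $s$-sparse vectors when $s\ge2$ \cite[Theorem 10.11]{FR13}. For $s=1$, it is needed for random signs, whose columns otherwise repeat. The second term is needed too, even for a single target and independent features.

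\begin{theorem}
\label{th:lower}
For every $a>0$, there are $\kappa,u,\beta,c>0$ with the following property. For all $2\le p\le\log d$, there is a vector $\bx$ with i.i.d.\ symmetric coordinates of variance one, satisfying \eqref{eq:moment} and \eqref{eq:sb} for all $h$, such that any given target with exactly $s\le d/2$ nonzero entries is recovered with probability at most $1/10$ whenever $n\le c\sqrt s\,p^ad^{1/p}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Finite variance, proportional sparsity}

For a fixed law of finite variance, the largest of $d$ features is $o(\sqrt d)$. If $s$ is proportional to $d$, the cost $\sqrt s\,U$ is then negligible, which suggests that the Gaussian threshold survives. It does.

\begin{theorem}
\label{th:two}
Let $x$ be symmetric with variance one. If $s/d\to\varrho\in(0,1)$, then $\delta(s,d)$ is a threshold.
\end{theorem}

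\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\subsection{Power law features, growing sparsity}

Assume now that $\bar F(y)=\PP[|x|>y]$ is regularly varying with index $-\alpha$, that is, $\bar F(ry)/\bar F(y)\to r^{-\alpha}$ as $y\to\infty$, for every $r>0$. Define $U$ by $\bar F(U)=1/d$. The largest feature of a sample, divided by $U$, converges in law to a variable $Y$ with $\PP[Y\le y]=\exp(-y^{-\alpha})$. We take $Y$ independent of $G$. Writing $\clip(y,r)=\sign(y)\min(|y|,r)$, we set, for $t>0$,
$$m_t=\E\big[G\clip(G,t/Y)\big],\qquad v_t=\E\big[\clip(G,t/Y)^2\big],\qquad A_t=\frac{v_t}{m_t^2},\qquad B_t=\frac t{m_t},$$
and, for $n_1,n_2\ge0$,
$$\Theta_\alpha(n_1,n_2)=\inf_{t>0}\max\{A_t\,n_1,\;B_t\,n_2\}.$$

\begin{theorem}
\label{th:power}
Let $x$ be symmetric and without atoms, with variance one and a regularly varying tail of index $-\alpha$, where $\alpha>2$. If $s\to\infty$ and $s\le d/2$, then
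$$n^*=\Theta_\alpha\big(\delta(s,d),\ \sqrt s\,U\big)$$
is a threshold. Moreover, with $\mu=\sqrt{2/\pi}\;\Gamma(1+1/\alpha)$,
\begin{itemize}
\item $n^*\sim\delta(s,d)$ if and only if $U=o\big(\sqrt s\log(ed/s)\big)$;
\item $n^*=\sqrt s\,U/\mu$ as soon as $\mu\sqrt s\,U\ge\Gamma(1+2/\alpha)\,\delta(s,d)$.
\end{itemize}
\end{theorem}

\begin{proof}[Sketch of proof]
Above $n^*$, we take $\lambda_i$ proportional to $\clip(g_i,tU/M_i)$. The factors $A_t$ and $B_t$ are the prices of staying in the ball and in the box. This $\lambda$ nearly satisfies \eqref{eq:cert}, and a small-ball estimate absorbs the error. Below $n^*$, we show that every certificate must nearly lie in the ball and in the box. The full proof is in Appendix~\ref{app:power}.
\end{proof}

There are thus three regimes. In the first, the tail is invisible. In the last, the Gaussian threshold plays no role, even in the constant. In between, the best certificate is a Huber score, clipped at a different level for each sample.

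\section{How many moments sparse recovery needs}
\label{sec:moments}

\subsection{Illustrative example}

Consider Student features with three degrees of freedom and unit variance. Their density is $2/(\pi(1+y^2)^2)$, so that $U\sim(4d/3\pi)^{1/3}$. For $s=\lceil d^\gamma\rceil$, Theorem~\ref{th:power} gives
$$n^*\sim\begin{cases}\dfrac{\sqrt{\pi/2}}{\Gamma(4/3)}\Big(\dfrac4{3\pi}\Big)^{1/3}\sqrt s\,d^{1/3}&\text{if }0<\gamma<2/3,\\[3mm] 2s\log(d/s)&\text{if }2/3\le\gamma<1.\end{cases}$$
The constant in the first line is about $1.05$. In the second line, the largest entry of $X$ is of order $(nd)^{1/3}\gg\sqrt n$. Some columns are then much longer than the others, so that no rescaling of $X$ is a restricted isometry. Basis pursuit nevertheless has the Gaussian threshold.

\subsection{On the gap of Lecu\'e and Mendelson}

\begin{corollary}
Consider features that satisfy \eqref{eq:moment} with $a=1/2$ and \eqref{eq:sb}, and let $d$ be large.
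\begin{enumerate}
\item If $p\ge2\log d/\log\log d$, then $O(s\log(ed/s))$ samples suffice, for every $s$.
\item If $p=\gamma\log d/\log\log d$ for a fixed $\gamma\in(0,2)$, then a $1$-sparse target can require $(\log d)^{1+c}$ samples, where $c>0$ depends on $\gamma$.
\item If $s=\lceil d^\gamma\rceil$ for a fixed $\gamma\in(0,1)$, then $p=2/\gamma$ guarantees the rate $O(s\log(ed/s))$, and no fixed $p\in[2,2/\gamma)$ does.
\end{enumerate}
\end{corollary}

\begin{proof}
For $p=\gamma\log d/\log\log d$, we have $\sqrt p\,d^{1/p}=\sqrt{\gamma/\log\log d}\;(\log d)^{1/2+1/\gamma}$. When $\gamma=2$, this is at most $\log d\le L+\log s\le2\sqrt s\,L$, and Theorem~\ref{th:upper} applies. When $\gamma<2$, the exponent exceeds $1$, and Theorem~\ref{th:lower} applies. For the last claim, $d^{1/p}=O(\sqrt s\,L)$ if and only if $p\ge2/\gamma$.
\end{proof}

So the counterexample of \cite{LM17} had the right order, and their sufficient condition can be weakened by a factor $\log\log d$.

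\section{Remarks and future works}
\label{sec:remarks}

{\bf Noisy labels.} Since $\|Xh\|_1\le\sqrt n\|Xh\|$, inequality \eqref{eq:re} implies a restricted eigenvalue condition, which is the usual route to stable recovery. The exact thresholds are proved for noiseless labels only.

{\bf Symmetry and independence.} Theorem~\ref{th:upper} needs neither, but our proofs of Theorems~\ref{th:two} and~\ref{th:power} use both. We expect that symmetry can be replaced by a zero mean.

{\bf Bounded sparsity and irregular tails.} Theorem~\ref{th:power} uses $s\to\infty$ to make $g$ nearly Gaussian. It uses regular variation to make columns with two large entries negligible. We have not determined the exact threshold without these assumptions.

{\bf Uniform recovery.} Our exact thresholds concern a given target. For the simultaneous recovery of all sparse targets, our results are only tight up to constant factors.

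\section{Conclusion}
\label{sec:conclusion}

Heavy tails add one obstacle to sparse recovery, namely that each label can be memorized by the largest feature of its sample. Quantifying this obstacle gave the worst-case sample complexity of basis pursuit under moment conditions, and the critical number of moments. It also gave the exact threshold for power law features, and showed that the Donoho--Tanner transition holds for all symmetric laws of finite variance.

\appendix

\section{General facts}
\label{app:general}

Below, the $\sigma_i$ are independent random signs, ``w.h.p.'' means with probability tending to one, and the positive constants $C,c$ may change from line to line. For $r>0$, consider the convex cone
$$\mathcal C_r=\{h\in\R^d:\ip{z}{h_S}+r\|h_{S^c}\|_1\le0\}.$$
It is the descent cone at $w^*$ of the norm $\|w_S\|_1+r\|w_{S^c}\|_1$. Hence $w^*$ is recovered if and only if $\ker X\cap\mathcal C_1=\{0\}$, and adding samples never hurts. If $\ker X\cap\mathcal C_r=\{0\}$, duality gives $\lambda$ with $X_S^\top\lambda=z$ and $\|X_{S^c}^\top\lambda\|_\infty\le r$.

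We recall the symmetrization and contraction inequalities \cite{LT91}. Let $(y_i,\phi_i)_{i\le n}$ be independent pairs, each made of a random vector and a random $1$-Lipschitz function vanishing at $0$. For a bounded set $T$ and either choice of sign,
\begin{equation}
\E\sup_{h\in T}\ \pm\sum_i\big(\phi_i(\ip{y_i}{h})-\E\phi_i(\ip{y_i}{h})\big)\le2\,\E\sup_{h\in T}\Big\langle\sum_i\sigma_iy_i,h\Big\rangle.
\label{eq:sym}
\end{equation}
In particular, if the $y_i\in\R^k$ have independent centered coordinates of variance at most one, then, for fixed weights $b_i\ge0$,
\begin{equation}
\E\sup_{\|h\|=1}\sum_ib_i|\ip{y_i}{h}|\le(\sqrt n+2\sqrt k)\,\|b\|.
\label{eq:21}
\end{equation}
We also use the elementary bound, valid for all vectors $W,h$ and all $\tau\ge0$,
\begin{equation}
\ip{W}{h}\le\tau\|h\|_1+\|h\|\Big(\sum_j(|W_j|-\tau)_+^2\Big)^{1/2}.
\label{eq:soft}
\end{equation}

The first two lemmas serve to prove recovery.

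\begin{lemma}
\label{lem:inexact}
For $\lambda\in\R^n$ and $\varepsilon\in(0,1)$, let $\mathcal E$ be the Euclidean distance from $X^\top\lambda$ to the set $\{y:y_S=z,\ \|y_{S^c}\|_\infty\le1-\varepsilon\}$. Then every unit vector $h\in\ker X\cap\mathcal C_1$ satisfies $\|h_{S^c}\|_1\le\mathcal E/\varepsilon$.
\end{lemma}

\begin{proof}
We have $0=\ip{X^\top\lambda}{h}\le\ip{z}{h_S}+(1-\varepsilon)\|h_{S^c}\|_1+\mathcal E\le\mathcal E-\varepsilon\|h_{S^c}\|_1$.
\end{proof}

\begin{lemma}
\label{lem:smallball}
Let $T$ be a set of unit vectors with $\PP[|\ip{\bx}{h}|\ge u]\ge2\beta$ for all $h\in T$. Let $V$ satisfy $\PP[\|\bx\|_\infty>V]\le\beta$, and set $W_j=\sum_i\sigma_iX_{ij}{\bf 1}_{|X_{ij}|\le V}$. If $\E\sup_{h\in T}\ip{W}{h}\le u\beta n/4$, then, with probability at least $1-e^{-\beta^2n/8}$, we have $\|Xh\|_1\ge u\beta n/4$ for all $h\in T$.
\end{lemma}

\begin{proof}
Let $y_i$ be row $i$ of $X$ with its entries of absolute value above $V$ replaced by zero. Let $\phi_i(r)=\min(u,|r|)$ if this row has no such entry, and $\phi_i=0$ otherwise. Then $Q(h)=\sum_i\phi_i(\ip{y_i}{h})$ satisfies $Q(h)\le\|Xh\|_1$ and $\E Q(h)\ge u\beta n$. By \eqref{eq:sym}, the variable $\sup_T(\E Q-Q)$ has mean at most $u\beta n/2$. Each row changes it by at most $u$, and the bounded differences inequality concludes.
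\end{proof}

The next two lemmas give the ball and the box, and serve to prove failure.

\begin{lemma}
\label{lem:ball}
Suppose that the columns of $X$ are i.i.d., with $\PP[|\ip{v}{X_1}|\ge r]\ge\eta$ for all unit $v\in\R^n$. If $d\ge C(n/\eta)\log(2/\eta)$ for a suitable absolute constant $C$, then, with probability at least $1-e^{-3n}$, every $\lambda$ with $\|X^\top\lambda\|_\infty\le1$ satisfies $\|\lambda\|\le1/r$.
\end{lemma}

\begin{proof}
The sets $\{y:|\ip{v}{y}|\ge r\}$ form a class of VC dimension $O(n)$. By the $\varepsilon$-net theorem \cite{BEHW89}, with the stated probability, each of them contains a column. Take $v=\lambda/\|\lambda\|$.
\end{proof}

For the box, assume $n+s\le d$ and assign a distinct column to each sample. For $i=1,\dots,n$ in turn, let $j(i)$ maximize $|X_{ij}|$ over $j\notin S\cup\{j(1),\dots,j(i-1)\}$, and let $M_i'$ be the maximum.

\begin{lemma}
\label{lem:box}
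Let the entries of $X$ be i.i.d., symmetric, without atoms and of variance one. Then the $M_i'$ are independent of each other and of $g$, and $M_i'$ is distributed as the maximum of $d-s-i+1$ copies of $|x|$. Set $b_i=|g_i|/M_i'$. There is a random variable $\Xi\ge0$ with $\E[\Xi\mid b]\le3\sqrt n\,\|b\|$ such that
$$\ip{\lambda}{f}\le\sum_i\frac{|f_i|}{M_i'}+\Xi\,\|\lambda\|$$
for all $\lambda$ with $\|X^\top\lambda\|_\infty\le1$ and all $f$ with $|f_i|\le|g_i|$ for every $i$.
\end{lemma}

\begin{proof}
The first claim holds because row $i$ is independent of the previous choices, and the procedure does not look at $X_S$.

Let $y_i$ be column $j(i)$ with its $i$-th entry replaced by zero, and let $\Xi=\sup_{\|v\|=1}\sum_ib_i|\ip{y_i}{v}|$. The constraint on column $j(i)$ gives $|\lambda_i|M_i'\le1+|\ip{y_i}{\lambda}|$. Multiplying by $|f_i|/M_i'$ and summing yields the inequality.

Now condition on $X_S$ and on all the $j(i)$ and $M_i'$. Prescribing these values imposes a separate condition on each row. The entries $X_{k,j(i)}$ with $k\ne i$ are therefore independent. Each has the law of $x$, or of $x$ given $|x|<M_k'$, so it is centered with variance at most one. We conclude by \eqref{eq:21}.
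\end{proof}

\section{Few moments, dependent features}
\label{app:upper}

Let $D=p^ad^{1/p}$. Separating the cases $p\le4$ and $4<p\le\log d$ shows that $D\le C\sqrt d$.

\subsection{A useful lemma}

\begin{lemma}
\label{lem:mgf}
Let $x$ satisfy the moment bounds \eqref{eq:moment}, and let $V=K\kappa D$ for a constant $K\ge e^2$. There are $\varepsilon,C>0$, depending only on $a,\kappa,K$, such that, for $0<\theta\le\varepsilon\min(1,L/V)$,
$$\E\big[x^2e^{\theta|x|}{\bf 1}_{|x|\le V}\big]\le C\Big(1+\frac V{\sqrt s\,L}\Big).$$
\end{lemma}

\begin{proof}
Set $y_q=e^2\kappa q^a$. For $q\in[2,p]$, Markov's inequality gives $\PP[|x|>y_q]\le e^{-2q}$. For $\varepsilon\le1/4$ small enough, we have $\theta y_2\le2$ and
$$\theta y_p\le\theta Vd^{-1/p}\le\varepsilon(1+\log d)\,d^{-1/p}\le\varepsilon(1+p)\le p.$$
Since $y_q/q$ is monotone in $q$, it follows that $\theta y_q\le q$ on $[2,p]$. Cutting the range of $|x|$ at the $y_q$ with $q$ an integer, we obtain
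$$\E\big[x^2e^{\theta|x|}{\bf 1}_{|x|\le y_p}\big]\le e^2\,\E x^2+\sum_{q\ge2}y_{q+1}^2\,e^{q+1}e^{-2q}\le C.$$
On $[y_p,V]$, the function $y\mapsto y^{2-p}e^{\theta y}$ is log-convex, so it is at most the sum of its values at the endpoints. Therefore
$$\E\big[x^2e^{\theta|x|}{\bf 1}_{y_p<|x|\le V}\big]\le\E|x|^p\big(y_p^{2-p}e^{p}+V^{2-p}e^{L/4}\big)\le y_p^2e^{-p}+\frac{V^2}de^{L/4}.$$
The first term is bounded. As $V\le C\sqrt d$, we have $V^2/d\le C(V/\sqrt s)e^{-L/2}$, so the second is at most $CV/(\sqrt s\,L)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Let $T=\{h:\|h\|=1,\ \|h\|_1\le2\sqrt s\}$. We first extend the small-ball condition to $T$. Given $h\in T$, let $h'$ be the average of $k$ independent vectors, each equal to $\|h\|_1\sign(h_j)e_j$ with probability $|h_j|/\|h\|_1$. It has mean $h$ and at most $k$ nonzero entries. Computing variances shows that some realization of $h'$ satisfies
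$$\|h'-h\|^2+\E\ip{\bx}{h'-h}^2\le\frac{4s}k\Big(1+\max_j\E x_j^2\Big).$$
If $k$ is a large enough multiple of $s$, then $\|h'\|\ge1/2$ and $\PP[|\ip{\bx}{h'-h}|>u/4]\le\beta/2$. Applying \eqref{eq:sb} to $h'$ gives $\PP[|\ip{\bx}{h}|\ge u/4]\ge\beta/2$.

Next, take $V=K\kappa D$ with $K=\max(e^2,2/\sqrt\beta)$. Then $\PP[\|\bx\|_\infty>V]\le K^{-p}\le\beta/4$. By Lemma~\ref{lem:smallball} with parameters $(u/4,\beta/4)$, it suffices to prove that $\E\sup_T\ip{W}{h}\le3c_1n$, where $c_1=u\beta/192$.

Let $\tau=c_1n/\sqrt s$ and $\theta=4L/\tau$. If $n$ is a large enough multiple of $sL+\sqrt s\,V$, then Lemma~\ref{lem:mgf} applies. Using $\cosh y\le1+y^2e^{|y|}$, we get
$$\log\E e^{\theta W_j}\le Cn\theta^2\Big(1+\frac V{\sqrt s\,L}\Big)=\frac{16CL}{c_1^2}\cdot\frac{sL+\sqrt s\,V}n\le L.$$
Since $y_+^2\le e^y$ and $W_j$ is symmetric,
$$\sum_j\E(|W_j|-\tau)_+^2\le2d\,\theta^{-2}e^{L-\theta\tau}\le s\tau^2.$$
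Inequality \eqref{eq:soft} now gives $\E\sup_T\ip{W}{h}\le3\sqrt s\,\tau=3c_1n$, which proves \eqref{eq:re}.

Finally, for any target with at most $s$ nonzero entries, every $h\in\mathcal C_1$ satisfies $\|h\|_1\le2\|h_S\|_1\le2\sqrt s\,\|h\|$. So \eqref{eq:re} implies $\ker X\cap\mathcal C_1=\{0\}$. \qed

\section{Worst-case features}
\label{app:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Here constants depend only on $a$. Let $H$ be uniform on $[0,1]$, let $R=e^{-dH/16}$, and set
$$x=\sigma(1+DR)/N_0,$$
where $\sigma$ is an independent sign and $N_0\ge1$ makes the variance equal to one.

For $2\le q\le p$, we have $\E R^q\le8/d$. As $p\le\log d$,
$$\big(\E(DR)^q\big)^{1/q}\le3p^ad^{1/p-1/q}\le3q^a\,(p/q)^ae^{1-p/q}\le Cq^a.$$
This gives \eqref{eq:moment} and $N_0\le C$. For a unit vector $h$, conditionally on the absolute values of the features, $\ip{\bx}{h}$ is a Rademacher sum of variance at least $N_0^{-2}$. The Paley--Zygmund inequality yields $\PP[|\ip{\bx}{h}|\ge1/(2N_0)]\ge3/16$, which gives \eqref{eq:sb}. The same bound holds for the columns of $X$.

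Let $n\le c\sqrt s\,D$. Since $D\le C\sqrt d$, choosing $c$ small makes $n/d$ as small as we like. By Lemma~\ref{lem:ball}, with probability at least $0.95$, every certificate has $\|\lambda\|\le2N_0$.

Each $M_i'$ is a maximum over at least $d/4$ entries. The maximum $R^*$ of that many copies of $R$ satisfies $\PP[R^*<r]\le r^4$ for $r\le1$, whence $\E(R^*)^{-2}\le2$. In the notation of Lemma~\ref{lem:box}, this gives $\E\|b\|^2\le Cn/D^2$.

By \eqref{eq:cert} and Lemma~\ref{lem:box} with $f=g$, a certificate of norm at most $2N_0$ forces $\sqrt s\le\|b\|_1+2N_0\Xi$. The right side has mean at most $Cn/D\le Cc\sqrt s$. For small $c$, Markov's inequality bounds the probability of this event by $0.05$.
\end{proof}

\section{Finite variance, proportional sparsity}
\label{app:two}

\subsection{Results from the literature}

Define
$$\psi(r)=\min_{\tau\ge0}\big\{\varrho(1+\tau^2/r^2)+(1-\varrho)\,\E(|G|-\tau)_+^2\big\}.$$
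This function is continuous and nonincreasing, with $\varrho<\psi(1)<1$ and $\delta(s,d)\sim\psi(1)d$. The statistical dimension of $\mathcal C_r$ is $\psi(r)d+o(d)$ \cite[Theorem 4.3]{ALMT14}. We use the following two results.

\medskip\noindent{\bf Universality for bounded entries} \cite[Theorem I]{OT18}, applied to $\mathcal C_r$. Let $X'$ be an $n\times d$ matrix of i.i.d.\ entries with a fixed law that is bounded, symmetric and not identically zero, and let $n/d\to\nu$. If $\nu>\psi(r)$, then w.h.p.\ $\ker X'\cap\mathcal C_r=\{0\}$. If $\nu<\psi(r)$, then w.h.p.\ $\ker X'\cap\mathcal C_r\ne\{0\}$.

\medskip\noindent{\bf Smallest singular value} \cite{Tik16}. Let $\Delta>1$ and $r,\beta>0$. Consider an $N\times k$ matrix with $N\ge\Delta k$, whose i.i.d.\ entries give mass at most $1-\beta$ to every interval of length $r$. For $N$ large enough, its smallest singular value is at least $c\sqrt N$ with probability at least $1-e^{-cN}$, where $c>0$ depends only on $\Delta,r,\beta$.

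\subsection{Proof of Theorem \ref{th:two}}

By monotonicity in $n$, we may assume that $n/d\to\nu\in(\varrho,1)$ with $\nu\ne\psi(1)$. Fix $\varepsilon\in(0,1)$ such that $\nu\notin[\psi(1+\varepsilon),\psi(1-\varepsilon)]$. We may also assume that $x$ is unbounded.

For a large constant $K$, write $X=X'+X''$, where $X'_{ij}=X_{ij}{\bf 1}_{|X_{ij}|\le K}$. Let $\omega=\E[x^2{\bf 1}_{|x|>K}]$, which tends to zero as $K\to\infty$. The singular value bound applies to $X$ and to $X'$ with constants that do not depend on $K$, for $K$ large. The same will be true of all constants $C,c$ below. In particular, w.h.p.,
\begin{equation}
\|X^\top\lambda\|_\infty\le1\ \text{ or }\ \|X'^\top\lambda\|_\infty\le1\quad\Longrightarrow\quad\|\lambda\|\le C.
\label{eq:bounded}
\end{equation}

{\it Step 1: the large entries barely affect a vector chosen from $X'$.} Condition on $X'$ and on the positions of the nonzero entries of $X''$. These entries are then independent and centered, with variance $\omega/\PP[|x|>K]$. W.h.p., no row or column contains more than $2d\,\PP[|x|>K]$ of them. So, for any $\lambda$ and $h$ that are functions of $X'$, the conditional means of $\|X''^\top\lambda\|^2$ and $\|X''h\|^2$ are at most $2\omega d\|\lambda\|^2$ and $2\omega d\|h\|^2$. Hence each of the bounds
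\begin{equation}
\|X''^\top\lambda\|\le\omega^{1/4}\sqrt d\,\|\lambda\|,\qquad\|X''h\|\le\omega^{1/4}\sqrt d\,\|h\|
\label{eq:transfer}
\end{equation}
holds with probability at least $1-2\sqrt\omega-o(1)$.

{\it Step 2: near-kernel vectors have substantial mass outside $S$.} For a constant $C_0$, let $\mathcal B$ be the event that some unit vector $h$ satisfies
$$\|Xh\|\le\omega^{1/4}\sqrt d\qquad\text{and}\qquad\|h_{S^c}\|_1\le C_0\,\omega^{1/4}\sqrt d.$$
We show that $\PP[\mathcal B]\le C\omega^{1/4}+o(1)$.

Let $k=\lceil\gamma n\rceil$ for a small constant $\gamma>0$. Consider the submatrices of $X$ obtained by deleting $k$ rows and keeping the columns of $S$ together with $k$ others. There are at most $\binom nk\binom dk$ of them, and their aspect ratio is bounded away from one since $\nu>\varrho$. For $\gamma$ small, a union bound shows that w.h.p.\ they all have smallest singular value at least $c\sqrt n$.

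Deleting the $k$ largest coordinates of a vector $y$ leaves a vector of Euclidean norm at most $\|y\|_1/\sqrt k$. Applying this to $y=Xh'$ gives $\|Xh'\|_1\ge cd\,\|h'\|$ for every $h'$ with at most $k$ nonzero entries outside $S$.

On $\mathcal B$, write $h=h'+h''$, where $h'$ keeps the coordinates in $S$ and the $k$ largest others. Then $\|h''\|\le C\omega^{1/4}$. With $N=\sup_{\|v\|=1}\|Xv\|_1$, we obtain
$$cd\,(1-C\omega^{1/4})\le\|Xh'\|_1\le\|Xh\|_1+N\|h''\|\le\omega^{1/4}d+C\omega^{1/4}N.$$
For small $\omega$, this forces $N\ge c\,\omega^{-1/4}d$. As $\E N\le3d$ by \eqref{eq:21}, the claim follows.

{\it Step 3: recovery.} Suppose $\nu>\psi(1-\varepsilon)$. W.h.p., $\ker X'\cap\mathcal C_{1-\varepsilon}=\{0\}$. We can then choose $\lambda$, as a function of $X'$, with $X_S'^\top\lambda=z$ and $\|X_{S^c}'^\top\lambda\|_\infty\le1-\varepsilon$. Under \eqref{eq:bounded} and \eqref{eq:transfer}, Lemma~\ref{lem:inexact} applies to $X$ with $\mathcal E\le C\omega^{1/4}\sqrt d$. A failure of recovery thus implies $\mathcal B$, for a suitable $C_0$.

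{\it Step 4: failure.} Suppose $\nu<\psi(1+\varepsilon)$. W.h.p., we can choose a unit vector $h\in\ker X'\cap\mathcal C_{1+\varepsilon}$ as a function of $X'$. Under \eqref{eq:transfer}, $\|Xh\|\le\omega^{1/4}\sqrt d$. If $w^*$ is recovered, a certificate $\lambda$ for $X$ satisfies
$$\ip{\lambda}{Xh}\le\ip{z}{h_S}+\|h_{S^c}\|_1\le-\varepsilon\|h_{S^c}\|_1.$$
By \eqref{eq:bounded}, $\|h_{S^c}\|_1\le C\omega^{1/4}\sqrt d/\varepsilon$, which again implies $\mathcal B$.

In both cases, the wrong outcome has probability at most $C\omega^{1/4}+o(1)$. Letting $K\to\infty$ concludes. \qed

\section{Power law features}
\label{app:power}

In this appendix, the assumptions of Theorem~\ref{th:power} hold, and we write $\Theta=\Theta_\alpha$.

\subsection{Useful lemmas}

\begin{lemma}
\label{lem:theta}
The function $\Theta$ is nondecreasing in each argument, homogeneous of degree one, and continuous on $[0,\infty)^2$. It satisfies
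$$\max(n_1,n_2/\mu)\le\Theta(n_1,n_2)\le C\max(n_1,n_2).$$
It equals $n_1$ if and only if $n_2=0$, and it equals $n_2/\mu$ if $\mu n_2\ge\Gamma(1+2/\alpha)n_1$.
\end{lemma}

\begin{proof}
Monotonicity and homogeneity are immediate, and together they imply lower semicontinuity. As an infimum of continuous functions, $\Theta$ is also upper semicontinuous.

Since $Y^{-\alpha}$ is exponential, $\E Y^{-k}=\Gamma(1+k/\alpha)$, and $\mu=\E[|G|/Y]$. We have $0<v_t\le m_t\le\min(1,t\mu)$, so $B_t\ge\max(t,1/\mu)$. The strict Cauchy--Schwarz inequality gives $A_t>1$. By dominated convergence, $A_t$ and $B_t$ are continuous in $t$, and $A_t\to1$ as $t\to\infty$. As $t\to0$, we have $B_t\to1/\mu$ and $A_t\to\Gamma(1+2/\alpha)/\mu^2>1$.

These facts give the two bounds, the identity $\Theta(n_1,0)=n_1$ and the last claim. If $n_2>0$, the infimum may be restricted to a bounded range of $t$, on which $A_t$ is bounded away from $1$. So $\Theta(n_1,n_2)>n_1$.
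\end{proof}

The next lemma shows that the ball and the box nearly suffice to control a column.

\begin{lemma}
\label{lem:jump}
Fix $\varepsilon\in(0,1/2)$ and $C_1,c_1>0$. Suppose that $L\to\infty$ and $L\le n/s\le e^{(1/2-c_1)L}$. Let $\Sigma$ be the sum of i.i.d.\ symmetric variables $\zeta_1,\dots,\zeta_n$ such that
$$|\zeta_i|\le1-2\varepsilon,\qquad n\,\E\zeta_i^2\le\min\Big(\frac{C_1s}n,\frac{(1-2\varepsilon)^2}{2L}\Big),\qquad\PP\big[|\zeta_i|>L^{-2}\big]\le\frac{L^{C_1}}d.$$
Then $\E(|\Sigma|-1+\varepsilon)_+^2=o(s/d)$.
\end{lemma}

\begin{proof}
Call $\zeta_i$ a jump if $|\zeta_i|>L^{-2}$, and let $\Sigma_0$ be the sum of the terms that are not jumps. For $0<y\le1$, Bernstein's inequality gives
$$\PP[|\Sigma_0|>y]\le2\exp\Big(-\frac{y^2}{2n\E\zeta_1^2+L^{-2}}\Big),$$
and the same holds if one index is left out.

If $|\Sigma|>1-\varepsilon$, there are three possibilities. There is no jump and $|\Sigma_0|>1-\varepsilon$; or there is exactly one jump and $|\Sigma_0|>\varepsilon$; or there are at least two jumps. For large $L$, a union bound over the positions of the jumps yields
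$$\PP[|\Sigma|>1-\varepsilon]\le2e^{-(1+\varepsilon)L}+2L^{C_1}\,\frac sd\cdot\frac ns\,e^{-c\min(n/s,\,L^2)}+L^{2C_1}\Big(\frac sd\Big)^2\Big(\frac ns\Big)^2.$$
Since $s/d=e^{1-L}$ and $L\le n/s\le e^{(1/2-c_1)L}$, each term is at most $(s/d)e^{-c'L}$ for some $c'>0$.

Finally, $\E e^{|\Sigma|}\le2\exp(n\E\zeta_1^2)\le2e$. Splitting according to whether $|\Sigma|\le2L$, we get
$$\E(|\Sigma|-1+\varepsilon)_+^2\le4L^2\,\PP[|\Sigma|>1-\varepsilon]+4L^2e^{-2L}\,\E e^{|\Sigma|}=o(s/d).\qedhere$$
\end{proof}

Conversely, no direction has a tail lighter than a Gaussian one.

\begin{lemma}
\label{lem:tail}
As $r\to\infty$, uniformly over $n$ and unit vectors $v\in\R^n$, we have $\PP[|\ip{v}{X_1}|\ge r]\ge e^{-(1+o(1))r^2/2}$.
\end{lemma}

\begin{proof}
If $\|v\|_\infty\ge r^{-2}$, symmetry shows that the probability is at least $\bar F(r^3)/2\ge r^{-C}$.

Otherwise, fix $K>0$ and let $k=\lfloor r^2/K^2\rfloor$. Split the coordinates greedily into $k$ blocks $I$, each with $\|v_I\|^2\ge1/k-r^{-4}$. Then $\|v_I\|_\infty/\|v_I\|\to0$ uniformly, and $r/(k\|v_I\|)\le K+o(1)$. By Lindeberg's central limit theorem, each block contributes at least $r/k$ to $\ip{v}{X_1}$ with probability at least $\PP[G>K]-o(1)$. By independence, the probability that we seek is at least $(\PP[G>K]-o(1))^{r^2/K^2}$. It remains to note that $K^{-2}\log\PP[G>K]\to-1/2$ as $K\to\infty$.
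\end{proof}

\subsection{Reduction and limit laws}

The two items of Theorem~\ref{th:power} follow from Lemma~\ref{lem:theta}. To prove that $n^*$ is a threshold, we may argue along subsequences, and assume that $n/n^*$ tends to a positive finite limit other than $1$.

As $\alpha>2$, we have $U\le d^{1/2-c}$ for large $d$. If $s/d$ has a positive limit, then $n^*\sim\delta(s,d)$ and Theorem~\ref{th:two} applies. We may therefore assume that $L\to\infty$, and that the finite limits
$$\nu_1=\lim\frac{2sL}n\qquad\text{and}\qquad\nu_2=\lim\frac{\sqrt s\,U}n$$
exist. We must prove recovery if $\Theta(\nu_1,\nu_2)<1$, and failure if $\Theta(\nu_1,\nu_2)>1$. Note that $U/\sqrt s\le(d/s)^{1/2-c}$. So, for some $c_1>0$,
\begin{equation}
n/s\le C(L+U/\sqrt s)\le e^{(1/2-c_1)L},\qquad\text{and hence}\qquad n=o(d).
\label{eq:range}
\end{equation}

Potter's bounds \cite[Theorem 1.5.6]{BGT87} provide $r_0>0$ such that, for $0<y\le1$,
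\begin{equation}
\bar F(yr)\le Cy^{-\alpha-1}\bar F(r)\ \text{ for all }r>0,\qquad\bar F(yr)\ge\frac{\bar F(r)}{2y}\ \text{ if }yr\ge r_0.
\label{eq:potter}
\end{equation}
Let $M$ be the maximum of $r_0$ and of $(1-o(1))d$ independent copies of $|x|$. Then $M/U$ converges in law to $Y$. By \eqref{eq:potter}, $\PP[M<yU]\le e^{-1/(4y)}$ for $y\le1$, so all moments of $U/M$ stay bounded. Since $s\to\infty$, $g_i$ converges in law to $G$. As $\E g_i^2=1$, the $g_i^2$ are uniformly integrable. Consequently, if $M$ is independent of $g_i$ and $\phi$ is continuous with $|\phi(r,y)|\le C(r^2+y^{-2})$, then
\begin{equation}
\E\,\phi(g_i,M/U)\to\E\,\phi(G,Y).
\label{eq:limit}
\end{equation}
By uniform integrability, the average of $n$ independent such terms tends to the same limit in probability.

\subsection{Recovery above the threshold}

Suppose $\Theta(\nu_1,\nu_2)<1$. Choose $t>0$ and $\varepsilon\in(0,1/2)$ such that $\nu_1A_t<(1-2\varepsilon)^2$ and $\nu_2B_t<1-2\varepsilon$. Since $\nu_1<1$, we have $n/s\ge L$ eventually. Together with \eqref{eq:range}, this gives the range required by Lemma~\ref{lem:jump}. Define
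$$M_i=\max\Big(r_0,\max_{j\notin S}|X_{ij}|\Big),\qquad f_i=\clip(g_i,tU/M_i),\qquad\lambda_i=\frac{\sqrt s}{n\,m_t}f_i.$$

{\it Relevant features.} The variables $(z_jX_{ij})_{j\in S}$ are exchangeable, independent of $M_i$, and sum to $\sqrt s\,g_i$. So, for $j\in S$, \eqref{eq:limit} gives
$$\E\big[z_j\ip{\lambda}{X_j}\big]=\frac{\E[f_1g_1]}{m_t}\to1,\qquad\operatorname{Var}\ip{\lambda}{X_j}\le\frac{s\,t^2}{n\,m_t^2}\,\E\Big(\frac U{M_1}\Big)^2\to0.$$
Hence $\E\|X_S^\top\lambda-z\|^2=o(s)$.

{\it Irrelevant features.} Fix $j\notin S$ and let $\zeta_i=\lambda_iX_{ij}$. These variables are i.i.d. They are symmetric, because $\lambda_i$ does not depend on the sign of $X_{ij}$. For large $d$,
$$|\zeta_i|\le|\lambda_i|M_i\le B_t\sqrt s\,U/n\le1-2\varepsilon.$$
Let $M_i^{(j)}\le M_i$ be defined like $M_i$, but without column $j$. Replacing $M_i$ by $M_i^{(j)}$ can only increase $|f_i|$, and makes it independent of $X_{ij}$. By \eqref{eq:limit},
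$$n\,\E\zeta_i^2\le(A_t+o(1))\frac sn=\frac{\nu_1A_t+o(1)}{2L}.$$
By \eqref{eq:potter},
$$\PP\big[|\zeta_i|>L^{-2}\big]\le\E\bar F\big(L^{-2}M_i^{(j)}\big)\le CL^{2\alpha+2}\,\PP\big[|X_{ij}|>M_i^{(j)}\big]\le\frac{CL^{2\alpha+2}}{d-s}.$$
Lemma~\ref{lem:jump} thus yields $\sum_{j\notin S}\E(|\ip{\lambda}{X_j}|-1+\varepsilon)_+^2=o(s)$.

The distance in Lemma~\ref{lem:inexact} therefore satisfies $\E\mathcal E^2=o(s)$. So, for every fixed $\eta>0$, w.h.p.\ every unit vector of $\ker X\cap\mathcal C_1$ belongs to
$$T=\{h:\|h\|=1,\ \|h_{S^c}\|_1\le\eta\sqrt s\}.$$

{\it The kernel avoids $T$.} For a unit vector $h$, Jensen's and Khintchine's inequalities give $\E|\ip{\bx}{h}|\ge\E|x|/\sqrt2$. By the Paley--Zygmund inequality, the first assumption of Lemma~\ref{lem:smallball} holds for some constants $u,\beta$. The second holds with $V=KU$ for a large constant $K\ge1$, since $d\bar F(KU)\to K^{-\alpha}$.

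Let $\tau=K'n/\sqrt s$, where the constant $K'\ge3$ is so large that $\tau\ge2V$. The variables $\zeta_i=\sigma_iX_{ij}{\bf 1}_{|X_{ij}|\le V}/\tau$ satisfy
$$|\zeta_i|\le\frac12,\qquad n\,\E\zeta_i^2\le\frac s{9n}\le\frac1{8L},\qquad\PP\big[|\zeta_i|>L^{-2}\big]\le\bar F(L^{-2}U)\le\frac{CL^{2\alpha+2}}d.$$
Lemma~\ref{lem:jump}, with $1/4$ in place of $\varepsilon$, gives $\sum_j\E(|W_j|-\tau)_+^2=o(s\tau^2)=o(n^2)$. We bound the coordinates in $S$ by Cauchy--Schwarz and the others by \eqref{eq:soft}, which yields
$$\E\sup_{h\in T}\ip{W}{h}\le\sqrt{sn}+\eta K'n+o(n).$$
As $s=o(n)$, this is eventually below $u\beta n/4$ if $\eta$ is small. By Lemma~\ref{lem:smallball}, w.h.p.\ $\ker X$ does not meet $T$. Hence w.h.p.\ $\ker X\cap\mathcal C_1=\{0\}$, and $w^*$ is recovered.

\subsection{Failure below the threshold}

Suppose $\Theta(\nu_1,\nu_2)>1$. We show that w.h.p.\ there is no certificate.

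For a fixed $\varepsilon\in(0,1)$, let $r^2=2(1-\varepsilon)\log(d/n)$. By Lemma~\ref{lem:tail} and $n=o(d)$, Lemma~\ref{lem:ball} applies with $\eta=(n/d)^{1-\varepsilon/2}$. Since $\varepsilon$ is arbitrary, w.h.p.\ every certificate satisfies
$$\|\lambda\|\le\frac{1+o(1)}{\sqrt{2\log(d/n)}}\to0.$$
If $\nu_1>0$, then $n$ is of order $sL$, so that $\log(d/n)\sim L$ and
\begin{equation}
\|\lambda\|\le(1+o(1))\sqrt{\frac s{\nu_1n}}.
\label{eq:norm}
\end{equation}

If $\nu_2=0$, then $\nu_1>1$. As $\|g\|^2/n\to1$ in probability, \eqref{eq:norm} contradicts $\ip{\lambda}{g}=\sqrt s$.

Assume from now on that $\nu_2>0$. W.h.p., all the $M_i'$ of Lemma~\ref{lem:box} exceed $r_0$, so the law of large numbers stated after \eqref{eq:limit} applies to the pairs $(g_i,M_i'/U)$. It gives $\|b\|=O_\PP(\sqrt n/U)$, and thus $\Xi=O_\PP(n/U)=O_\PP(\sqrt s)$. Therefore $\Xi\|\lambda\|=o_\PP(\sqrt s)$, uniformly over certificates. We distinguish two cases.

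{\it Case 1: there is no $t$ with $\nu_1A_t=\nu_2B_t$.} As $t\to\infty$, we have $A_t\to1$ and $B_t\to\infty$. By continuity, $\nu_2B_t>\nu_1A_t$ for all $t$, so that $\nu_2/\mu=\Theta(\nu_1,\nu_2)>1$. Lemma~\ref{lem:box} with $f=g$ shows that a certificate satisfies
$$1=\frac{\ip{\lambda}{g}}{\sqrt s}\le\frac1{\sqrt s}\sum_i\frac{|g_i|}{M_i'}+o_\PP(1)=\frac\mu{\nu_2}+o_\PP(1).$$
W.h.p., this is impossible.

{\it Case 2: some $t$ satisfies $\nu_1A_t=\nu_2B_t$.} Call this common value $\Lambda$. Then $\nu_1>0$ and $\Lambda\ge\Theta(\nu_1,\nu_2)>1$. Write $g=g'+g''$, where $g_i'=\clip(g_i,tU/M_i')$. In probability,
$$\frac{\|g'\|^2}n\to v_t,\qquad\frac Un\sum_i\frac{|g_i''|}{M_i'}\to\E\,\frac{(|G|-t/Y)_+}Y=\frac{m_t-v_t}t.$$
We bound $\ip{\lambda}{g'}$ using \eqref{eq:norm}, and $\ip{\lambda}{g''}$ using Lemma~\ref{lem:box}. A certificate must then satisfy
$$1\le\sqrt{\frac{v_t}{\nu_1}}+\frac{m_t-v_t}{t\,\nu_2}+o_\PP(1)=\frac{v_t}{m_t}\cdot\frac1{\sqrt\Lambda}+\Big(1-\frac{v_t}{m_t}\Big)\frac1\Lambda+o_\PP(1)\le\frac1{\sqrt\Lambda}+o_\PP(1).$$
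W.h.p., this is again impossible, which completes the proof of Theorem~\ref{th:power}. \qed

\end{document}
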